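# The Memory Cost of Improving on Score-Distributional Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score-distributional (S-D) thresholding replaces a buffer of judged documents by a model of their scores. If the model predicts the utility gained by moving a threshold to within $\eta$, then the S-D threshold loses at most $\eta$. We show that, in the worst case, improving this guarantee by even one percent takes nearly the memory of a buffer.

We consider linear scores in $m$ dimensions, weights of logarithmic precision, recall minus fallout as the utility, and summaries that must serve all queries at once. With a Gaussian for each class, S-D thresholding attains loss $\eta$ in $m^2$ bits up to a logarithmic factor, which is optimal. For every fixed $\gamma\in(0,1)$, small $\eta$, and $m\ge C_\gamma\log^2(1/\eta)$, loss $(1-\gamma)\eta$ requires $\Omega_\gamma(m^2/(\eta^2\log^2(1/\eta)))$ bits. Up to logarithmic factors, this is the size of a random buffer that uses no model.

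The same lower bound holds for every fixed model with bounded densities and moments, overlapping classes, and a non-degenerate optimum. Gaussian–exponential models are an example.

## 1. INTRODUCTION

An adaptive filter revises its query as judgments arrive. Each revision changes the scores of all earlier documents, and with them the best threshold. The filter must therefore remember enough to set thresholds for queries it has not yet seen.

Arampatzis and van Hameren [2] contrast two ways of doing this. One keeps a *buffer* of documents and re-scores it. The other, their *score-distributional* method, fits a model and optimizes the utility that the model predicts. They observe that a Gaussian score distribution can be recovered for any query from a vector sum and a second-moment matrix, both of which can be updated incrementally. They leave open whether more expensive modeling pays off.

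No model fits exactly, so it is natural to seek a compromise. A filter could keep the model and spend some extra memory on correcting it, for instance with a few higher moments or selected documents. One would hope that a small fraction of a buffer removes a useful fraction of the loss.

We prove that there is no such compromise in the worst case. Up to logarithmic factors, the memory needed is flat until the permitted loss reaches the error of the model. Just below that point it jumps to the size of the whole buffer.

## 2. THRESHOLDS IN LIMITED MEMORY

A *collection* $P=(P_{\rm r},P_{\rm nr})$ consists of the empirical distributions of the relevant and the non-relevant documents $\omega\in\mathbb R^m$. It is *$N$-bounded* if each class has at most $N$ documents and all weights are multiples of $1/N$ in $[-N,N]$. The *utility* of a threshold $\theta\in[-\infty,\infty]$ for a query $q$ is

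$$U(q,\theta)=P_{\rm r}(\langle q,\omega\rangle>\theta)-P_{\rm nr}(\langle q,\omega\rangle>\theta).\tag{1}$$

This is a linear utility in the sense of [2], with gain and cost inversely proportional to the class sizes. The *regret* of $\theta$ is $\sup_{\theta'}U(q,\theta')-U(q,\theta)$.

An *$s$-bit scheme* maps a collection to $s$ bits, and those bits to a *rule* $q\mapsto\hat\theta(q)$. Both maps may use shared randomness and unlimited computation. The scheme has regret $\varepsilon$ on a family if, for each collection in the family, with probability at least $1/2$ the rule has regret at most $\varepsilon$ for all $q$. We ask for all $q$ because later queries may depend on the data and on earlier answers. Every incremental method with $s$ bits of state is such a scheme.

Fixing the randomness by averaging, and taking the most frequent summary among the successes, gives the following.

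**LEMMA 1.** *If an $s$-bit scheme has regret $\varepsilon$ on a finite indexed family, then a single rule has regret at most $\varepsilon$, for all queries, on at least a fraction $2^{-s-1}$ of the family.*

We use two standard facts [13, Secs. 8.3 and 4.4], in which $C_0\ge1$ is an absolute constant.

- **(F1)** For $n$ independent samples from any distribution on $\mathbb R^m$, the largest error of an empirical halfspace probability has expectation at most $C_0\sqrt{m/n}$.
- **(F2)** A random $n\times d$ sign matrix has operator norm at most $C_0(\sqrt n+\sqrt d)$ with probability at least $7/8$.

### 2.1 The Buffer Method

Keep $O(m/\varepsilon^2)$ random documents of each class, and optimize the threshold on them. By (F1), this has regret $\varepsilon$ on all $N$-bounded collections. It takes $O(m^2\varepsilon^{-2}\log N)$ bits.

### 2.2 The S-D Method

A *model* is a pair of distributions $(G_{\rm r},G_{\rm nr})$. It predicts a utility $V$ through Eq.(1). Its *misfit* is its largest error in predicting the gain from moving a threshold:

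$$\eta=\sup_{q,\theta,\theta'}\big|[U(q,\theta)-U(q,\theta')]-[V(q,\theta)-V(q,\theta')]\big|.\tag{2}$$

The S-D method maximizes $V(q,\cdot)$, so its regret is at most $\eta$. (If the maximum is not attained, a close enough near-maximizer will do, because $N$-bounded collections have finitely many possible regrets.)

The *Gaussian misfit* of a collection is its misfit to the two Gaussians with its own class means and covariances. These take $O(m^2\log N)$ bits to store. In [2] such statistics are kept for the relevant class, and an exponential is fitted to the non-relevant tail. We treat two fitted Gaussians first, and general fixed models afterwards.

### 2.3 Earlier Work

Later studies of S-D thresholding examine which distributions should be fitted [12, 1]. The closest memory bounds come from sketching.

Liberty, Mitzenmacher, Thaler and Ullman [8] study itemset frequencies, which are special halfspace counts. Their results give $\Omega(m^2/\varepsilon^2)$ bits for additive error $\varepsilon>m^{-1/2}$, and lose only an iterated logarithm for polynomially small $\varepsilon$. A simple proof for constant $\varepsilon$ is in [3]. Dagan, Kur and Shamir [4] show that finding a linear separator in a stream takes $\Omega(m^2)$ bits. Li, Lin and Woodruff [7] treat the value of the SVM objective in fixed dimension.

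The order $m^2/\varepsilon^2$ is thus known for estimating counts on unrestricted data. Our bound gives up two logarithms, and differs in three ways.

1. The scheme returns only a threshold, and never a count.
2. The collection is promised to fit a model, and the scheme may know that model.
3. The bound starts at the exact regret that the model guarantees.

The third point is the main one. An argument that loses a constant factor in accuracy would leave open that a cheap correction halves the S-D regret.

## 3. THE LIMITS OF S-D THRESHOLDING

Throughout, $\lambda=\ln(1/\varepsilon)$.

**THEOREM 1.** *For every $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Let $\varepsilon\le c$, $m\ge C\lambda^2$, $N\ge(m/\varepsilon)^C$ and $C\varepsilon\sqrt\lambda\le p\le1$. There is a family of $N$-bounded collections such that*

1. *each has Gaussian misfit at most $(1+\gamma)\varepsilon$;*
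2. *for each class and every query, the distribution function of the scores is uniformly within $p$ of its Gaussian fit;*
3. *every scheme with regret $\varepsilon$ on the family uses at least $c\,p^2m^2/(\varepsilon^2\lambda^2)$ bits.*

The fitted models are all close to the pair $\mathcal N(\pm e_1,I)$. The proof uses only queries within $O(\sqrt{\varepsilon\lambda})$ of $e_1$, the best query for that pair. So the difficulty persists when the query has nearly converged.

Call a model *$K$-regular* if it satisfies the following conditions.

- **(R1)** In each class, unit queries have score densities at most $Km$, and term weights have fourth moments at most $K$.
- **(R2)** The measure $\min(G_{\rm r},G_{\rm nr})$ has mass at least $1/K$.
- **(R3)** For some $|\theta_0|\le K$ and all $x$,
$$\min(1,x^2)/K\le V(e_1,\theta_0)-V(e_1,\theta_0+x)\le Kx^2.$$

For example, let the terms be independent. Let the first be Gaussian in the relevant class and exponential in the other, with positive utility at some threshold. Let the remaining terms have one common bounded density with finite fourth moment. This model is $K$-regular with $K$ independent of $m$.

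**THEOREM 2.** *For every $\gamma\in(0,1)$ and $K\ge1$ there are $c,C>0$ with the following property. Let $\varepsilon\le c$, $m\ge C\lambda^2$ and $N\ge(m/\varepsilon)^C$, and fix any $K$-regular model. Every scheme with regret $\varepsilon$ on the $N$-bounded collections of misfit at most $(1+\gamma)\varepsilon$ to that model uses at least $c\,m^2/(\varepsilon^2\lambda^2)$ bits.*

For fitted Gaussians we obtain the memory on both sides of the jump.

**THEOREM 3.** *For every $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Let $\eta>0$, $\varepsilon\le c$, $m\ge C\lambda^2$ and $N\ge(m/\min(\varepsilon,\eta))^C$. The least number of bits that gives regret $\varepsilon$ on all $N$-bounded collections of Gaussian misfit at most $\eta$ obeys the bounds of Table 1.*

| permitted regret | lower bound | upper bound | method |
|---|---|---|---|
| $\varepsilon\ge\eta$ | $c\,m^2$ | $C\,m^2\log N$ | S-D |
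| $\varepsilon\le(1-\gamma)\eta$ | $c\,m^2\varepsilon^{-2}\lambda^{-2}$ | $C\,m^2\varepsilon^{-2}\log N$ | buffer |

Table 1: The memory needed for threshold optimization.

## 4. HIDDEN RIPPLES

We add to the predicted utility curve a ripple that measures slightly more than $\varepsilon$ from trough to crest. Its phase depends on a large hidden array. A small summary cannot locate the crests, so for some query its threshold falls in a trough.

### 4.1 Parameters

Fix $\delta>0$ below a sufficiently small absolute constant, and at most $\min(\gamma/8,1/500)$. The constants $c$ and $C$ are chosen after $\delta$. Put

$$B=\lfloor m/2\rfloor,\quad d=\Big\lfloor\frac{\delta^2B}{300\lambda}\Big\rfloor,\quad R=\lceil\sqrt B\,\rceil,\quad \rho=\frac{\sqrt\lambda}{\delta^2},\quad w=\delta\sqrt\varepsilon.$$

Let $L$ be the least multiple of $2\pi$ with $L\ge\rho/\delta^6$, and put

$$h=\lfloor(\delta p/(L\varepsilon))^2\rfloor,\qquad n=Bh.$$

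The hypotheses of Theorem 1 ensure that

$$1\le h\le\varepsilon^{-2},\qquad wL\le1,\qquad d\ge\max\{100\ln(m/\varepsilon),\,\delta^{-6}\}.\tag{3}$$

Let $a$ be the expected modulus of a sum of $h$ independent uniform unit complex numbers. The second and fourth moments of this modulus are $h$ and $2h^2-h$. Hölder's inequality therefore gives $\sqrt{h/2}\le a\le\sqrt h$. Finally, put

$$\alpha=(1+5\delta)\varepsilon/2,\qquad\tau=\alpha/(Ba).$$

### 4.2 Combs

Split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_B$ of size $h$. Take unit complex numbers $\sigma_1,\dots,\sigma_n$, and an *array* $Y=(y_1,\dots,y_n)$ of points of $\{\pm1\}^d$. Define the 2-Lipschitz function

$$F(x)=e^{ix}\max(0,1-|x|/L).$$

For $k\in I_j$, consider the line $\{(t,y_k,Re_j,0):t\in\mathbb R\}$ in $\mathbb R\times\mathbb R^d\times\mathbb R^B\times\mathbb R^{m-1-d-B}$. The $k$th *comb* is the signed measure on this line that gives each half-line $t>t_0$ the mass $\tau\operatorname{Re}(\sigma_kF(-t_0/w))$. Let $D_Y$ be the sum of the $n$ combs.

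Tagging blocks with extra coordinates follows the amplification idea of [8]. Here the tags let a query rotate the phase of each block separately. Moment-preserving perturbations of Gaussians are also familiar from statistical query bounds [5].

A comb lives on $|t|\le wL$. Its density is at most $2\tau/w$ in absolute value, and its total variation is at most $\tau(L+2)\le2\tau L$. The total variation of $D_Y$ is therefore at most

$$2\tau Ln\le2\delta p.\tag{4}$$

Each comb has mass zero. The Fourier transform of the triangle in $F$ is $2(1-\cos L\xi)/(L\xi^2)$, which has double zeros at $\xi=\pm1$. Hence $\int F=\int xF=0$. Integrating by parts, we find that *all moments of $D_Y$ of degree at most two vanish*.

For $u\in\mathbb R^d$ and $v\in\mathbb R^B$, let $q(u,v)=(1,wu,wv/R,0)$. Write $D_Y(q,\theta)$ for the mass of the halfspace $\langle q,\omega\rangle>\theta$. Then

$$D_Y(q(u,v),wz)=\tau\operatorname{Re}\sum_jS_j(u,v_j-z),\qquad S_j(u,x)=\sum_{k\in I_j}\sigma_kF(\langle u,y_k\rangle+x).\tag{5}$$

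The hard queries form the set $Q=\{q(u,v):|u|\le2\rho,\ v\in[0,2\pi)^B\}$. They lie within $3w\rho\le1$ of $e_1$.

### 4.3 Two Properties

Call $V$ *peaked* if, for every $q\in Q$, there is an upper bound $V^*$ on $V(q,\cdot)$ such that

$$V(q,\theta)\ge V^*-\delta\varepsilon\ \text{ for }|\theta|\le\pi w,\qquad V(q,\theta)\le V^*-4\varepsilon\ \text{ for }|\theta|>w\rho/2.\tag{6}$$

**PROPOSITION 1.** *There are phases $\sigma_k$, and a set $\mathcal T$ of at least $2^{nd-1}$ arrays, with the following properties.*

*(a) $|D_Y(q,\theta)|\le(1+7\delta)\varepsilon/2$ for all $Y\in\mathcal T$ and all $q,\theta$.*

*(b) Let $V$ be peaked, and let $\mathcal A\subseteq\mathcal T$ have at least $2^{(1-\delta^6)nd}$ members. For every rule $\hat\theta$ there are $Y\in\mathcal A$ and $q\in Q$ such that $\hat\theta(q)$ has regret at least $(1+\delta)\varepsilon$ for the utility $V+D_Y$.*

Part (a) is proved in App.A, and part (b) in App.B.

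## 5. FROM RIPPLES TO COLLECTIONS

### 5.1 Finite Precision

We first build continuous distributions, and then apply the following lemma.

**LEMMA 2.** *Let $(G_{\rm r},G_{\rm nr})$ satisfy (R1). Let $P_{\rm r},P_{\rm nr}$ be distributions whose coordinates have fourth moments at most $(m/\varepsilon)^{20}$, and suppose that*

$$P_{\rm r}-P_{\rm nr}=G_{\rm r}-G_{\rm nr}+D.$$

*Here $D$ is zero or $D_Y$, possibly translated in the first coordinate and stretched by an integer in the others. For $N\ge(m/\varepsilon)^C$ there is an $N$-bounded collection such that*

- *its utility is uniformly within $\delta\varepsilon/4$ of that of $P$;*
- *its first and second moments are within $(\varepsilon/m)^3$ of those of $P$;*
- *in each class, its halfspace probabilities differ from the model's by at most $\varepsilon$ plus the total variation distance between $P$ and the model in that class.*

*Proof.* Round all coordinates to multiples of $1/N$. This changes a halfspace probability of the model by $O(Km^{3/2}/N)$, and does not increase total variation distances. Each comb stays on its line, because its other coordinates are integers. So a halfspace mass of $D$ changes by at most $2n\tau/(wN)\le1/(wN)$.

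Now sample $N$ documents from each rounded class. Apply (F1) to the halfspaces, Chebyshev's inequality to the moments, and Markov's inequality to the weights. With positive probability, no weight exceeds $N$ in absolute value and all errors are at most $(m/\varepsilon)^{O(1)}/\sqrt N$. Take $C$ large. ∎

### 5.2 Gaussian Models: Proof of Theorem 1

Let $G_\pm=\mathcal N(\pm e_1,I)$ and $J=p\min(G_+,G_-)$. For a measure $\nu$, let $M(\nu)=\int(1,\omega)(1,\omega)^T d\nu$ be its moment matrix. The matrix $M(J)$ is diagonal. Its entry for the first term is $0.150\ldots p$, and its other diagonal entries are $0.317\ldots p$.

Let $D_Y^\pm$ be the positive and negative parts of $D_Y$. By Sec.4.2 they have the same moment matrix. For $Y\in\mathcal T$, condition (T2) of App.A gives $\sum_ky_ky_k^T\preceq4C_0^2nI$. Also $|t|\le1$ on the combs, and $R^2h\le4n$. The Cauchy–Schwarz inequality and Eq.(4) now give

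$$M(D_Y^\pm)\preceq 4\cdot2\tau Ln\cdot4C_0^2\,I\preceq(p/14)I.$$

Consequently $M(J)-M(D_Y^+)$ lies between $(p/14)I$ and $pI$. It is therefore the moment matrix of a positive multiple $\Gamma$ of a Gaussian whose coordinates have bounded means and variances. Define

$$P_{\rm r}=G_+-J+\Gamma+D_Y^+,\qquad P_{\rm nr}=G_--J+\Gamma+D_Y^-.$$

These are probability distributions. They have exactly the means and covariances of $G_\pm$, and are within total variation $p/3$ of them. Their utility is $V+D_Y$, where $V$ is the utility of $(G_+,G_-)$.

For $q\in Q$ we have $q_1=1$ and $1\le|q|\le2$, and

$$\partial_\theta V(q,\theta)=-\frac{2}{|q|\sqrt{2\pi}}\,e^{-(\theta^2+1)/(2|q|^2)}\sinh\frac{\theta}{|q|^2}.$$

Integration gives $\min(1,\theta^2)/30\le V(q,0)-V(q,\theta)\le\theta^2$. Since $w^2=\delta^2\varepsilon$ and $w^2\rho^2=\varepsilon\lambda/\delta^2$, the function $V$ is peaked.

Apply Lemma 2 for each $Y\in\mathcal T$. The fitted Gaussians are within total variation $O(m(\varepsilon/m)^3)\le\delta\varepsilon/8$ of $G_\pm$. By Proposition 1(a), the Gaussian misfit is at most $(1+8\delta)\varepsilon$. Every score distribution is within $p/3+2\varepsilon\le p$ of its fit. This proves the first two claims.

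A rule with regret $\varepsilon$ on the finite collection has regret at most $(1+\delta/2)\varepsilon$ for $V+D_Y$. Lemma 1 and Proposition 1(b) thus give $2^{nd-s-2}<2^{(1-\delta^6)nd}$. Hence

$$s>\delta^6Bhd-2\ge c\,\frac{p^2m^2}{\varepsilon^2\lambda^2}.\qquad∎$$

### 5.3 Other Models: Proof of Theorem 2

Take $p=1$, and require also $\delta\le1/(20K)$. Translate the combs by $\theta_0$ in the first coordinate, and measure thresholds from $\theta_0$. Multiply the other coordinates of the combs by $\Lambda=\lceil(m/\varepsilon)^3\rceil$, and divide those of the queries in $Q$ by $\Lambda$. This preserves Eq.(5) and Proposition 1.

For such a query, the score of $\omega$ differs from its first coordinate by at most $|\omega|/\Lambda$. Under the model, this exceeds $(\varepsilon/m)^2$ with probability $O(K\varepsilon^2)$. The density bound in (R1) then gives

$$|V(q,\theta)-V(e_1,\theta)|=O(K\varepsilon^2)\le\delta\varepsilon/4.$$

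By (R3), Eq.(6) holds with $V^*=\max_\theta V(e_1,\theta)+\delta\varepsilon/4$.

The measures $D_Y^\pm$ have equal mass, which is at most $\delta$. By (R2), there is a measure $J\le\min(G_{\rm r},G_{\rm nr})$ of that mass. The distributions $G_{\rm r}-J+D_Y^+$ and $G_{\rm nr}-J+D_Y^-$ have utility $V+D_Y$. Lemma 2, Lemma 1 and Proposition 1 finish the proof as in Sec.5.2. ∎

### 5.4 The Cost of a Covariance: Proof of Theorem 3

The upper bounds are those of Secs.2.1 and 2.2. The second lower bound is Theorem 1 with $p=1$, since $(1+\gamma)\varepsilon\le\eta$. The first follows from a routine packing argument.

By (F2), at least half of the $B\times B$ sign matrices $W$ have norm at most $2C_0\sqrt B$. For each of them, let the non-relevant class be $\mathcal N(0,I)$ and the relevant class be $\mathcal N(0,\Sigma_W)$, where

$$\Sigma_W=I+\frac1{4C_0\sqrt B}\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.$$

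If $m$ is odd, the last coordinate is unperturbed. The eigenvalues of $\Sigma_W$ lie in $[1/2,3/2]$. Lemma 2, with $D=0$ and $\min(\varepsilon,\eta)$ in place of $\varepsilon$, gives collections of Gaussian misfit at most $\eta$.

At most a fraction $e^{-B^2/8}$ of all sign matrices differ from a given one in fewer than $B^2/4$ entries. If $s+2<B^2/8$, Lemma 1 therefore gives one rule for two matrices $W,W'$ that differ in at least $B/4$ entries of some row $j$.

Let $x$ be the normalized difference of these rows, and let $q=(e_j,x)/\sqrt2$. The relevant scores have variance at least $1+1/(8C_0)$ for $W$, and at most $1-1/(8C_0)$ for $W'$. Both Gaussian utility curves have maximum at least an absolute constant $c_0>0$. The first is non-positive for $\theta\le0$, and the second for $\theta\ge0$. Every threshold thus has regret at least $c_0-\delta\varepsilon/2>\varepsilon$ on one of the two collections, a contradiction. ∎

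## 6. CONCLUSIONS

For collections of Gaussian misfit $\eta$, in the range of Theorem 3, S-D thresholding is optimal in two senses. Its memory can be reduced by at most a logarithmic factor. Its worst-case regret can be reduced by a fixed fraction only at nearly the cost of a model-free buffer.

These statements concern the worst collection and the worst query. We have not shown that a particular feedback formula produces the hard queries, and corrections may well help on natural data. The logarithmic gaps in Table 1, the best dependence on $p$ in Theorem 1, and non-linear measures such as $F$ remain open.

## APPENDIX

## A. THE RIPPLE IS SMALL

Let $\mathsf E_u$ denote the average over $u\sim\mathcal N(0,(\rho^2/d)I)$. Define

$$A_j(u)=\sum_{k\in I_j}\sigma_ke^{i\langle u,y_k\rangle},\qquad \mathrm{Err}(u)=\sum_j\sup_{|x|\le\rho}|S_j(u,x)-e^{ix}A_j(u)|.$$

Call an array *typical* if it satisfies the following conditions.

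- **(T1)** Any two points of a block differ in at least $d/4$ coordinates.
- **(T2)** $\sum_ky_ky_k^T\preceq4C_0^2nI$.
- **(T3)** $g(u):=\sum_j\sup_x|S_j(u,x)|\le(1+\delta)Ba$ for all $u\in\mathbb R^d$.
- **(T4)** $\mathsf E_u\mathrm{Err}(u)\le\delta^2Ba$.

Draw all $y_k$ and $\sigma_k$ independently and uniformly. We show that each condition fails with probability at most $1/8$. Some choice of phases then makes at least half of the arrays typical, and these arrays form $\mathcal T$.

For (T1), Hoeffding's inequality bounds the failure probability by $Bh^2e^{-d/8}$, which is small by Eq.(3). Condition (T2) follows from (F2), since $n\ge d$.

For the other two conditions, let $\xi$ have the Fejér density $(1-\cos L\xi)/(\pi L\xi^2)$. Its characteristic function is the triangle in $F$, so

$$S_j(u,x)=\mathsf E_\xi\,e^{i(1+\xi)x}A_j((1+\xi)u).\tag{7}$$

**Condition (T3).** Fix $Y$ and $u$. By Eq.(7), $g(u)\le\sum_j\mathsf E_\xi|A_j((1+\xi)u)|$. The mean of the right side over the phases is exactly $Ba$.

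McDiarmid's inequality [10] states that a function of $n$ independent variables, each of which can change it by at most 2, exceeds its mean by $x$ with probability at most $e^{-x^2/(2n)}$. It applies to $g(u)$, and $a^2\ge h/2$ gives

$$\Pr[g(u)>(1+\delta/2)Ba]\le e^{-\delta^2B/16}.\tag{8}$$

To cover all $u$, consider the tests $\langle u,y_k-y_{k'}\rangle>b$, where $k,k'$ share a block and $b$ is a multiple of $\varepsilon^3$ in $[-3L,3L]$. There are at most $B\varepsilon^{-8}$ tests. Group the vectors $u$ by their outcomes. By Sauer's bound for affine tests in $\mathbb R^d$, the number of groups is at most

$$(eB\varepsilon^{-8}/d)^d\le\varepsilon^{-9d}\le e^{\delta^2B/32}.$$

Let $u,u'$ be in one group, and suppose that $S_j(u,x)\ne0$. Pick $k_0\in I_j$ with $|\langle u,y_{k_0}\rangle+x|<L$, and put $x'=x+\langle u-u',y_{k_0}\rangle$. For each $k\in I_j$, the numbers $\langle u,y_k\rangle+x$ and $\langle u',y_k\rangle+x'$ either differ by at most $\varepsilon^3$, or both lie outside $(-L,L)$. Hence

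$$|S_j(u,x)-S_j(u',x')|\le2h\varepsilon^3\le\delta a/2.$$

It follows that $g(u)\le g(u')+\delta Ba/2$. The groups do not depend on the phases. Applying Eq.(8) to one vector of each group shows that (T3) fails with probability at most $e^{-\delta^2B/32}\le1/8$.

**Condition (T4).** We have $\Pr[|\xi|>x]\le2/(Lx)$. Splitting at $x=2/\sqrt{L\rho}$ gives

$$\mathsf E\min(2,\rho|\xi|)\le4\sqrt{\rho/L}\le4\delta^3.$$

By Eq.(7), the $j$th term of $\mathrm{Err}(u)$ is at most

$$\mathsf E_\xi\Big[\,|A_j((1+\xi)u)-A_j(u)|+\min(2,\rho|\xi|)\,|A_j(u)|\,\Big].$$

Fix $\xi$, and take second moments over the phases and $u$. Cross terms vanish, and $\mathsf E_u\langle u,y_k\rangle^2=\rho^2$. Each of the two summands therefore has mean at most $\sqrt h\min(2,\rho|\xi|)$. So $\mathsf E_u\mathrm{Err}(u)$ has mean at most $8\delta^3B\sqrt h\le12\delta^3Ba$. By Markov's inequality, (T4) fails with probability at most $12\delta\le1/8$.

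**Proof of Proposition 1(a).** On the coordinates that the combs use, a query with $q_1>0$ is a positive multiple of some $q(u,v)$. Eq.(5) and (T3) give

$$|D_Y(q,\theta)|\le(1+\delta)\alpha\le(1+7\delta)\varepsilon/2.$$

The case $q_1<0$ follows by taking complements, because combs have mass zero and no atoms. If $q_1=0$, each comb lies wholly inside or wholly outside the halfspace, and contributes nothing. ∎

## B. THE PHASE IS HIDDEN

Let $\mathcal A$ be as in Proposition 1(b), and let $Y$ be uniform on $\mathcal A$. The phases $\sigma_k$ are now fixed. We show that, for most $u$, the sums $A_j(u)$ are close to independent rotation-invariant variables.

The proof combines three known devices: the chain-rule treatment of weak sources [11], the collision calculation of the leftover hash lemma [6], and step-by-step coupling [9]. The exceptional steps need separate care. Charging one unit for each would cost a constant fraction of $Bh$, whereas we can afford only a fraction of $B\sqrt h$.

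**LEMMA 3.** *There is a function $e(u)$ with $\mathsf E_ue(u)\le\delta^2Ba$ and the following property. For each $u$, the array $Y$ can be coupled with mutually independent uniform unit complex numbers $\chi_1,\dots,\chi_n$ so that the sums $X_j=\sum_{k\in I_j}\chi_k$ satisfy*

$$\mathsf E\sum_j|A_j(u)-X_j|\le e(u).$$

*Proof.* We repeatedly use the following estimate. If $y,y'$ differ in at least $d/4$ coordinates and $l$ is a non-zero integer, then

$$\mathsf E_ue^{il\langle u,y-y'\rangle}=e^{-l^2\rho^2|y-y'|^2/(2d)}\le e^{-\rho^2/2}\le\varepsilon^4.\tag{9}$$

*Few steps are bad.* Reveal $y_1,\dots,y_n$ in order. Given the past, call a value of $y_k$ *heavy* if its conditional probability exceeds $2^{-0.9d}$. Let $\beta_k$ be the total conditional probability of the heavy values. Step $k$ is *bad* if $y_k$ is heavy or $\beta_k>1/2$, and *good* otherwise. These notions do not involve $u$.

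There are at most $2^{0.9d}$ heavy values. So the entropy of $y_k$, given a particular past, is at most $1+d-\beta_kd/10$ bits. The chain rule and $\log_2|\mathcal A|\ge(1-\delta^6)nd$ yield

$$\sum_k\mathsf E\beta_k\le10n(\delta^6+1/d)\le20\delta^6n.$$

Given the past, step $k$ is bad with probability at most $2\beta_k$. If $b_j$ counts the bad steps in $I_j$, then

$$\sum_j\mathsf Eb_j\le40\delta^6n.\tag{10}$$

*Good steps have nearly uniform phases.* Condition on the past and on step $k$ being good. Each value of $y_k$ now has probability at most $2^{1-0.9d}$. A Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. Two independent copies of $y_k$ are therefore within distance $d/4$ with probability at most $2e^{-d/20}\le\varepsilon^4$.

Put $\varphi_k=\sigma_ke^{i\langle u,y_k\rangle}$, and let $c_l(u)$ be the conditional mean of $\varphi_k^{\,l}$. Expanding the square with two independent copies and using Eq.(9), we obtain $\mathsf E_u|c_l(u)|^2\le2\varepsilon^4$ for $l\ne0$.

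A 1-Lipschitz function $f$ on the circle has $\sum_ll^2|\hat f(l)|^2\le1$. By Cauchy–Schwarz, the conditional mean of $f(\varphi_k)$ differs from the uniform mean of $f$ by at most

$$\kappa_k(u)=\Big(\sum_{l\ne0}|c_l(u)|^2/l^2\Big)^{1/2}.$$

By Kantorovich–Rubinstein duality, $\varphi_k$ can be coupled with a uniform point of the circle at expected distance at most $\kappa_k(u)$. Moreover, $\mathsf E_u\kappa_k(u)\le3\varepsilon^2$.

*The coupling.* Fix $u$. At a good step, draw $\chi_k$ from this coupling given $\varphi_k$, using fresh randomness. At a bad step, draw it uniformly and independently.

In both cases $\chi_k$ is uniform given the earlier $y$'s, the earlier $\chi$'s, and whether step $k$ is good. Thus the $\chi_k$ are mutually independent. For the same reason, the variables $\chi_k1_{\{k\text{ bad}\}}$ are orthogonal, so their sum over $I_j$ has second moment $\mathsf Eb_j$. By the triangle inequality, the coupling error is at most

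$$e(u):=\sum_k\mathsf E\big[1_{\{k\text{ good}\}}\kappa_k(u)\big]+\sum_j\mathsf E\Big|\sum_{\text{bad }k\in I_j}\varphi_k\Big|+\sum_j\sqrt{\mathsf Eb_j}.$$

*Bad steps cancel.* For fixed $Y$, the bad set does not depend on $u$. Hence (T1) and Eq.(9) give

$$\mathsf E_u\Big|\sum_{\text{bad }k\in I_j}\varphi_k\Big|^2\le b_j(1+h\varepsilon^4)\le2b_j.$$

Using Cauchy–Schwarz, Eq.(10) and $\sqrt h\le1/\varepsilon$, we conclude that

$$\mathsf E_ue(u)\le3n\varepsilon^2+(1+\sqrt2)\sqrt{40\delta^6nB}\le(3\varepsilon+16\delta^3)B\sqrt h\le\delta^2Ba.\qquad∎$$

**Proof of Proposition 1(b).** By Lemma 3, (T4) and Markov's inequality, each of the conditions

$$e(u)\le4\delta^2Ba,\qquad\mathsf E_Y\mathrm{Err}(u)\le4\delta^2Ba,\qquad|u|\le2\rho$$

fails with probability at most $1/4$. Fix a $u$ that satisfies all three, and take its coupling.

Let $\psi$ be uniform on $[0,2\pi)$ and independent of everything else. Set

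$$v_j=\psi-\arg X_j\pmod{2\pi},\qquad q=q(u,v)\in Q.$$

This query rotates every block to the common phase $\psi$. The angles $\arg X_j$ are independent and uniform, so *$v$ is independent of $\psi$*.

Let $\mathcal E$ be the event that

$$\sum_j|A_j(u)-X_j|+\mathrm{Err}(u)\le\delta Ba\qquad\text{and}\qquad\sum_j|X_j|\ge(1-\delta)Ba.$$

By the inequalities of Markov and Chebyshev, $\mathcal E$ fails with probability at most $8\delta+2/(\delta^2B)\le9\delta$. For $|z|\le\rho/2$ we have $|v_j-z|\le\rho$. On $\mathcal E$, Eq.(5) therefore gives

$$\Big|D_Y(q,wz)-\tau\sum_j|X_j|\cos(\psi-z)\Big|\le\delta\alpha\qquad\text{for all }|z|\le\rho/2.\tag{11}$$

Now condition on a value of $v$ for which $\psi$ is uniform and $\mathcal E$ fails with probability at most $9\delta$. This fixes $q$, and hence the threshold $\hat\theta(q)=w\hat z$.

Suppose first that $|\hat z|>\rho/2$. By Eq.(6) and part (a), the threshold 0 is better by at least $4\varepsilon-\delta\varepsilon-(1+7\delta)\varepsilon\ge2\varepsilon$, for every $Y\in\mathcal A$.

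Suppose instead that $|\hat z|\le\rho/2$. With conditional probability $10\delta$, the angle $\psi$ lies within $10\pi\delta$ of $\hat z+\pi$ modulo $2\pi$. Some outcome in $\mathcal E$ therefore has this property, and for that outcome

$$\cos(\psi-\hat z)\le-1+50\pi^2\delta^2\le-1+\delta.$$

Take $z^*\in[-\pi,\pi]$ congruent to $\psi$. By Eq.(11),

$$D_Y(q,wz^*)-D_Y(q,w\hat z)\ge(1-\delta)(2-\delta)\alpha-2\delta\alpha\ge(2-5\delta)\alpha\ge(1+2\delta)\varepsilon.$$

By Eq.(6), $V(q,wz^*)\ge V(q,w\hat z)-\delta\varepsilon$. So the regret of $\hat\theta(q)$ for this $Y\in\mathcal A$ is at least $(1+\delta)\varepsilon$. ∎
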